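# Image Reconstruction by Convex Programming: How Many Pixels Must Be Updated?

Claude

*Autonomous unpublished manuscript*

**Abstract**—An image from a known subspace is corrupted in at most $k$ pixels. Combinatorial search returns it to the subspace by updating $k$ pixels. We show that a convex program with unique solutions needs exactly $(k^2+3k-2)/2$ updates in the worst case over subspaces and images. The upper bound uses a penalty that depends on the subspace and on $k$, and it is not claimed to be efficiently computable. The lower bound holds for every continuous method and uses exponentially many pixels. For every fixed $\eta>0$ and large $k$, polynomially many pixels suffice to force $k^{2-\eta}$ updates. If the output may stay within a sufficiently small distance of the subspace, $\lfloor (k+1)^2/4\rfloor$ updates can still be forced, or $k^{3/2-\eta}$ with polynomially many pixels. After enlarging the images, essentially the same ratios of updated to corrupted pixels hold for one connected occlusion.

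**Index Terms**—Image reconstruction, occlusion detection, convex programming, continuous selection, $\nu$-trick.

## I. INTRODUCTION

When clean images lie in a linear subspace and noise affects only a few pixels, a good reconstruction should leave the other pixels alone. Tsuda and Rätsch [1] achieve this with a linear program (LP) that penalizes the $\ell_1$-norm of the correction. Through the $\nu$-trick [2], its parameter $\nu$ bounds the fraction of updated pixels whenever the output is off the subspace. They keep the problem convex on purpose, while noting that non-convex penalties could give sparser corrections. In their experiments $\nu$ is well above the noise level: $0.4$ for 20% impulse noise and about $0.5$ for a 10% occlusion.

How small could the number of updates be made with a better convex program? For subspaces with a restricted isometry property, the $\ell_1$-norm already finds the corrupted pixels exactly [3]. A learned subspace need not have this property. If it is spanned by $(N,1,\dots,1)\in\mathbb R^N$ and the noisy image is $(1,0,\dots,0)$, the $\ell_1$-smallest correction into the subspace changes $N-1$ pixels, although one would do. This example leaves open what a penalty designed for the subspace can achieve.

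This paper answers the question. For every subspace, some convex penalty returns all images with $k$ corrupted pixels to the subspace by updating at most

$$K(k)=\frac{k(k+1)}2+k-1 \tag{1}$$

pixels, whatever the image size. For some subspaces no continuous method does better. Thus one, two, three and four corrupted pixels cost $1$, $4$, $8$ and $13$ updates. The first term of (1) is the price of passing through nested subspaces. The second is the price of switching continuously between competing explanations of the noise. No complexity assumption is used.

We then show that polynomial losses remain for images of polynomial size, for the off-manifold solutions of [1], and for block noise.

## II. IMAGE DENOISING BY CONTINUOUS RULES

### A. Rules and Convex Programs

Let $\mathcal T\subseteq\mathbb R^N$ be the subspace of admissible images. Write $\|\alpha\|_0$ for the number of nonzero entries of $\alpha$, $[m]=\{1,\dots,m\}$, and $(z)_+=\max(z,0)$. The noisy images form the set

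$$\mathcal X_k=\{t+e:\ t\in\mathcal T,\ \|e\|_0\le k\}.$$

A *rule* is a continuous map $\alpha:\mathcal X_k\to\mathbb R^N$, and its reconstruction is $x+\alpha(x)$. Its *cost* is $\max_x\|\alpha(x)\|_0$. The rule is *exact* if the reconstruction always lies in $\mathcal T$.

Let $A$ be a matrix with kernel $\mathcal T$. We identify pixel $n$ with the column $a_n$ of $A$ and put

$$V_E=\operatorname{span}\{a_n:n\in E\},\qquad Y_k=\bigcup_{|S|\le k}V_S .$$

A *section* is a continuous map $s:Y_k\to\mathbb R^N$ with $As(y)=y$. A section gives the exact rule $x\mapsto s(-Ax)$. An exact rule gives the section $y\mapsto\alpha(-A^+y)$, where $A^+$ is the pseudoinverse. Neither passage increases the cost.

For exact reconstruction, convexity and continuity have the same price. Consider the program

$$\min_\alpha f(\alpha)\quad\text{subject to}\quad x+\alpha\in\mathcal T, \tag{2}$$

where $f:\mathbb R^N\to\mathbb R$ is convex and has bounded sublevel sets.

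*Lemma 1:* If (2) has a unique solution for every $x\in\mathcal X_k$, this solution is an exact rule. Conversely, if a section of cost $K$ exists, then some program (2) has unique solutions on $\mathcal X_k$ and cost at most $K$.

*Proof:* Let $x_i\to x$. The vectors $\alpha(x)+x-x_i$ are feasible for $x_i$. Hence the $\alpha(x_i)$ are bounded, and each of their limit points is optimal for $x$. Uniqueness gives continuity.

For the converse, take $A$ with orthonormal rows. Let $f$ be the gauge of the convex hull of the Euclidean ball of radius $1/2$ and the compact set $\{s(y):y\in Y_k,\ \|y\|_2=1\}$. For a unit vector $y\in Y_k$ we have $f(s(y))\le1$.

Any $\alpha$ with $f(\alpha)\le1$ is a convex combination of generators, whose images under $A$ lie in the unit ball. If $A\alpha=y$, strict convexity of that ball forces all these images to equal $y$. Thus $\alpha=s(y)$. Homogeneity handles the other points of $Y_k$. ■

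### B. A Rule With Few Updated Pixels

*Proposition 1:* For every $\mathcal T$ and $k\ge1$, some program (2) has unique solutions on $\mathcal X_k$ and cost at most $K(k)$.

*Proof:* By Lemma 1 it suffices to construct a section. We first restrict the pixels that may be used, and then choose among them with a generic penalty.

Take finitely many hyperplanes through the origin, with intersection $\{0\}$, such that each $V_S$ is an intersection of some of them. They divide $Y_k$ into pointed cones of dimension at most $k$. For each nonzero cone $F$, choose a relative interior point $v_F$ and a vector $s_F$ with $As_F=v_F$ whose support $S_F$ has size at most $k$. Then $F\subseteq V_{S_F}$.

By barycentric subdivision, every $y\in Y_k$ is uniquely of the form $\sum_F\lambda_F(y)v_F$, where $\lambda\ge0$ is supported on a chain $F_1\subsetneq\dots\subsetneq F_d$ with $d\le k$. The functions $\lambda_F$ are continuous. We define the section on the compact set where $\sum_F\lambda_F=1$ and extend it by positive homogeneity. Put

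$$\omega_n(y)=\sum_{F:\,n\in S_F}\lambda_F(y),\qquad D(y)=\{n:\omega_n(y)>0\}.$$

The spaces $V_{S_{F_i}}$ and $V_{S_{F_{i-1}}}$ both contain $F_{i-1}$, which has dimension at least $i-1$. Therefore

$$\dim V_{D(y)}\le k+(k-1)+\dots+1. \tag{3}$$

For $\theta\in(1,2)^N$ and $0<\rho\le1$, let $s(y)$ be the unique minimizer of

$$\sum_{n\in D(y)}\theta_n\left(\frac{|\alpha_n|}{\omega_n}+\frac{\rho\,\alpha_n^2}{2\omega_n^2}\right) \tag{4}$$

over the vectors $\alpha$ supported on $D(y)$ with $A\alpha=y$. The feasible vector $\sum_F\lambda_Fs_F$ has bounded objective value. Hence $|s_n(y)|\le C\omega_n(y)$, with $C$ independent of $y$, $\theta$ and $\rho$.

To see continuity, let $y_i\to y$ and let $\alpha^*$ be a limit point of $s(y_i)$. The bound just proved makes $\alpha^*$ feasible for $y$. For large $i$ we have $D(y)\subseteq D(y_i)$. Adding a kernel vector supported on $D(y)$ to $s(y_i)$ cannot lower (4), and it changes only the terms with $n\in D(y)$. Passing to the limit in these terms gives $\alpha^*=s(y)$.

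It remains to choose $\theta$ and $\rho$. Let $E$ be the support of $s(y)$. The optimality conditions give $u\in V_E$ such that

$$\theta_n\bigl(1+\rho|s_n(y)|/\omega_n\bigr)=\pm\,\omega_n\langle a_n,u\rangle,\qquad n\in E. \tag{5}$$

Fix the chain, the set $E$ and the signs. The right side of (5) is then a polynomial map of at most $k-1+\dim V_E$ parameters, namely $\lambda$ and $u$. If $|E|$ exceeds this number, its image lies in the zero set of a nonzero polynomial in the coordinates indexed by $E$.

Only finitely many such zero sets occur. Choose $\theta$ outside all of them. The left side of (5) is within $2C\rho$ of $\theta_n$, so for small $\rho$ it also avoids them. Thus $|E|\le\dim V_E+k-1$, and (3) completes the proof. ■

## III. A MATCHING LOWER BOUND

The case $k=1$ is trivial, so let $k\ge2$. Put

$$R_d=\sum_{i=1}^d(k-i+1),$$

so that $K(k)=R_k+k-1$. We first force $R_d+k-1$ updates somewhere in one of finitely many subspaces, where $d$ is the dimension of that subspace. We then extend the matrix to force the remaining $R_k-R_d$.

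### A. Preliminaries

Take a complete binary tree with levels $1,\dots,k$. The children of a node $w$ are $w+$ and $w-$. The matrix $A$ has one row for each node $w$, with unit vector $e_w$. Let $F_w$ be the span of the unit vectors on the path from the root to $w$.

Each leaf $w$ carries $k$ columns in $F_w$. All their entries on the respective paths are chosen algebraically independent over $\mathbb Q$. A column is *under* $v$ if its leaf belongs to the subtree rooted at $v$.

For a path $w_1,\dots,w_k$ from the root to a leaf, define

$$u_{w_i}=\sum_{l\le i}\delta^l e_{w_l},$$

where $\delta>0$ is a small rational number. Algebraic independence has two consequences.

- **(G1)** Let $v$ have level $i+1$. Any $k-i$ or fewer columns under $v$ are linearly independent on the rows of the subtree of $v$. Indeed, each has $k-i$ nonzero entries there, so they can be matched to distinct rows, and the resulting minor is a nonzero polynomial.
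- **(G2)** Write the columns of a leaf in the basis $u_{w_1},\dots,u_{w_k}$. Every square submatrix of the resulting matrix is nonsingular, because the change of basis is rational.

*Lemma 2:* For small $\delta$ there is $c>0$ with the following property. Let $A\alpha=\sum_l\lambda_lu_{w_l}$ along a path, with $\lambda\ge0$, and let $E$ be a set of columns. Then

$$\sum_{n\notin E}|\alpha_n|<c\sum_{l\ge i}\lambda_l\quad\Longrightarrow\quad F_{w_i}\subseteq V_E .$$

*Proof:* For each pair $(E,w)$ with $F_w\not\subseteq V_E$, fix a linear functional $\varphi$ that vanishes on $V_E$ but not on $F_w$. There are finitely many of these.

Take $\delta$ small. Along any path, $\varphi(u_{w_l})$ is zero before the first $l$ with $\varphi(e_{w_l})\ne0$. From there on it is nonzero and of constant sign. For the functional of $(E,w_i)$, that first index is at most $i$. Hence there are constants $c_1,c_2>0$, uniform over all choices, with

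$$c_1\sum_{l\ge i}\lambda_l\le|\varphi(A\alpha)|\le c_2\sum_{n\notin E}|\alpha_n|.$$

Put $c=c_1/c_2$. ■

### B. Competing Explanations

The next lemma finds an image at which the section uses the opposite branch at every level of a path.

*Lemma 3:* For every section $s$ of $A$ there are a path, a number $d\in[k]$, and a point $y$ in the span of $d$ of the vectors $u_{w_1},\dots,u_{w_k}$, such that $\|s(y)\|_0\ge R_d+k-1$.

*Proof:* For $\tau\in[-1,1]^{k-1}$, let $w_1$ be the root. Let $w_{i+1}$ be $w_i+$ if $\tau_i\ge0$ and $w_i-$ otherwise. With $\tau_k=0$, put

$$\mu_i=\prod_{l<i}|\tau_l|,\qquad \lambda_i=\mu_i(1-|\tau_i|),\qquad y(\tau)=\sum_{i=1}^k\lambda_iu_{w_i}.$$

Then $\sum_{l\ge i}\lambda_l=\mu_i$. The node $w_i$ is locally constant where $\mu_i>0$, so $y(\tau)\in Y_k$ is continuous.

Let $\alpha=s(y(\tau))$. For $i<k$, let $h_i^\pm$ be the $\ell_1$-norm of $\alpha$ on the columns under $w_i\pm$, and put $\theta_i=c\mu_i/(2k)$. The remaining columns vanish in row $w_i$. So when $\mu_i>0$, Lemma 2 gives

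$$h_i^++h_i^-\ge c\mu_i>2\theta_i. \tag{6}$$

Define

$$\psi_i(\tau)=\mu_i\Bigl[\min(h_i^+,\theta_i)-\min(h_i^-,\theta_i)-(\tau_i)_+(h_i^--\theta_i)_++(-\tau_i)_+(h_i^+-\theta_i)_+\Bigr].$$

The bracket is bounded, and it is continuous where $\mu_i>0$. Hence $\psi_i$ is continuous. When $\mu_i>0$, (6) implies the following.

- If $\tau_i>0$, then $\psi_i$ has the sign of $\theta_i-h_i^-$.
- If $\tau_i<0$, then $\psi_i$ has the sign of $h_i^+-\theta_i$.
- If $\tau_i=0$ and $\psi_i=0$, then both $h_i^+$ and $h_i^-$ are at least $\theta_i$.

By Brouwer's theorem, some $\tau$ equals the projection of $\tau-\psi(\tau)$ onto the cube. At this point $\psi_i=0$ if $|\tau_i|<1$, $\psi_i\le0$ if $\tau_i=1$, and $\psi_i\ge0$ if $\tau_i=-1$.

Let $j\le k$ be the first index with $\tau_j=0$. Then $\mu_j>0$ and $y\in F_{w_j}$. Put $I=\{i<j:|\tau_i|=1\}$. For $i<j$, let $B_i$ be the set of columns under the sibling of $w_{i+1}$. We have found that

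$$\|\alpha|_{B_i}\|_1\ge\theta_i>0,\quad\text{with equality in the first inequality if } i\notin I. \tag{7}$$

If $j<k$, then $\alpha$ is also nonzero under both children of $w_j$. We count the support $E$ of $\alpha$ by bounding the rank and the nullity of its columns.

*Rank.* Lemma 2 gives $V_E\supseteq F_{w_j}$. Consider one of the side subtrees just listed, with root at level $i+1$. The vector $y$ vanishes on its rows, and no outside column meets those rows. The columns of $E$ under this root are therefore dependent on those rows. By (G1), they have rank at least $k-i$ there.

These row sets are disjoint from each other and from the path to $w_j$. Working modulo $F_{w_j}$ gives

$$\dim V_E\ge j+\sum_{i<j}(k-i)+2(k-j)=R_j+k-j. \tag{8}$$

*Nullity.* Let $i<j$ with $i\notin I$. Remove from $E$ all sets $B_l$ with $i\le l<j$ and $l\notin I$. By (7), the removed entries have $\ell_1$-norm at most $k\theta_i<c\mu_i$. By Lemma 2, the span of the remaining columns contains $F_{w_i}$.

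The vector $A(\alpha|_{B_i})$ lies in $F_{w_i}$. So some kernel vector supported on $E$ equals $\alpha$ on $B_i$ and vanishes on every $B_l$ with $i<l<j$ and $l\notin I$. These kernel vectors are triangular, hence independent. There are $j-1-|I|$ of them.

Together with (8), this gives $|E|\ge R_j-|I|+k-1$. Since $\lambda_i=0$ for $i\in I$ and for $i>j$, the point $y$ lies in the span of $d=j-|I|$ of the path vectors. Finally, $R_j-|I|\ge R_d$. ■

### C. The Extended Matrix

Continuity prevents a nonzero entry from disappearing under a small perturbation. We use this to make updates accumulate.

*Proposition 2:* For every $k\ge1$ there is a subspace, with $N=2^{O(k\log k)}$, for which every exact rule has cost at least $K(k)$. In particular, this holds for every program (2) with unique solutions on $\mathcal X_k$.

*Proof:* We extend $A$ to a matrix $A'$. For each leaf and each choice of $d$ of its path vectors, with $1\le d<k$, do the following.

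Order the path vectors as $b_1,\dots,b_k$, with the chosen ones first. Write the columns of the leaf as $a_p=\sum_lM_{lp}b_l$. Take a new complete $K(k)$-ary tree with levels $d,\dots,k$, and add a row for each of its non-root nodes. For each path $v_d,\dots,v_k$ from its root to a leaf, add the $k$ columns

$$\sum_{l\le d}M_{lp}b_l+\sum_{l>d}M_{lp}e_{v_l},\qquad p\in[k]. \tag{9}$$

We call (9) a *copy* of $a_p$. Let $\mathcal T=\ker A'$.

Suppose that $A'$ has a section $s'$ of cost below $K(k)$. Consider the linear map that fixes the old rows and sends each new $e_{v_l}$ to the corresponding $b_l$. It sends every copy to its original. Adding the coefficients of the copies to that of the original therefore gives a section $s$ of $A$, with $\|s(y)\|_0\le\|s'(y)\|_0$.

Lemma 3 now gives a point $y_d$ with $\|s'(y_d)\|_0\ge R_d+k-1$. If $d=k$, this is already a contradiction. Otherwise we descend the new tree attached to the $d$ vectors of that lemma.

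Suppose that we are at $v_{l-1}$ with the point $y_{l-1}$. Some child $v_l$ has no column of $\operatorname{supp}s'(y_{l-1})$ under it. Put $y_l=y_{l-1}+\xi e_{v_l}$. This point lies in the span of the $k$ columns of any leaf under $v_l$. For small $\xi>0$, continuity gives

$$\operatorname{supp}s'(y_l)\supseteq\operatorname{supp}s'(y_{l-1}).$$

Let $z_p$ be the sum of the entries of $s'(y_l)$ on the copies of $a_p$ under $v_l$. Adding the rows of that subtree level by level gives

$$(Mz)_l=\xi,\qquad (Mz)_{l'}=0\quad\text{for } l'>l.$$

By (G2), $z$ has at least $k-l+1$ nonzero entries. So this step adds at least $k-l+1$ columns to the support. Summing over $l=d+1,\dots,k$ gives $\|s'(y_k)\|_0\ge R_k+k-1=K(k)$, a contradiction. ■

## IV. DEALING WITH IMAGE SIZE, TOLERANCE AND BLOCK NOISE

### A. Preliminaries

To reduce the number of pixels, we replace the tree by a network whose computations share their parts. Fix integers $m,t\ge1$ and put

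$$r=6m,\qquad \ell=m^t,\qquad L=m^{2t-1},\qquad Q=256L^2 .$$

Given maps $g_1,\dots,g_r:[Q]^m\to[Q]$ and a set $P\subseteq[Q]^m$, call $(z,o)\in P\times[r]$ *unique* if $g_o(z')\ne g_o(z)$ for all other $z'\in P$.

*Lemma 4:* The maps can be chosen so that every $P$ with $|P|\le L$ has at least $2m|P|$ unique pairs.

*Proof:* Choose all values independently and uniformly. For a fixed $P$ of size $p$, reveal its $rp$ values in turn. Each repeats an earlier value of the same map with conditional probability at most $L/Q$. The probability that some $P$ of size $p$ has $2mp$ or more repeats is thus at most

$$Q^{mp}\,2^{rp}(L/Q)^{2mp}=4^{-mp}.$$

These bounds sum to less than one. With fewer than $2mp$ repeats, fewer than $4mp$ of the $6mp$ pairs fail to be unique. ■

The *wires* of layer $h\in\{0,\dots,t\}$ are the words in $[r]^h\times[m]^{t-h}$. The *gates* of layer $h\ge1$ are the pairs $(p,q)\in[r]^{h-1}\times[m]^{t-h}$. Gate $(p,q)$ reads the wires $(p,i,q)$, $i\in[m]$, of layer $h-1$. It writes the wires $(p,o,q)$, $o\in[r]$, of layer $h$.

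There are $\ell$ input wires and $G\le2r^{t-1}$ gates. A *computation* assigns a value in $[Q]$ to each input wire. A gate that reads the tuple $z$ then writes $g_o(z)$ on its $o$-th output.

### B. Images of Polynomial Size

*Proposition 3:* For $k=(6m)^t$ there is a subspace with $N\le k^{4m+1}$ for which every exact rule has cost at least $m^{2t-1}/2$. Consequently, for each $\eta>0$ there is $C$ such that, for all large $k$, cost $k^{2-\eta}$ is forced with $N\le k^C$.

*Proof:* The rows of $A$ are the pairs (wire, value) for layers $0,\dots,t-1$. The columns are the triples (gate, $z$, $i$), with $z\in[Q]^m$ and $i\in[m]$. Such a column has entry $1$ in the row ($i$-th input, $z_i$). Unless the gate is in the last layer, it also has entry $-o^{i-1}$ in each row ($o$-th output, $g_o(z)$). Thus $N=mGQ^m\le k^{4m+1}$.

A computation selects one tuple per gate, and hence $mG\le k$ columns. By backward induction over the layers, their span contains $e_{(w,a)}$ for every wire $w$ of layers $0,\dots,t-1$ and its computed value $a$. So $Y_k$ contains every vector $\sum_j\xi_je_{(j,a_j)}$, where $j$ runs over the input wires.

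We claim that, for each input wire $j$,

$$A\alpha=\sum_{a=1}^\ell e_{(j,a)}\quad\Longrightarrow\quad\|\alpha\|_0\ge L. \tag{10}$$

Suppose that $\|\alpha\|_0<L$. Let $n_h$ count the pairs (gate, $z$) used by $\alpha$ at those gates $(p,q)$ of layer $h$ for which $q$ is a suffix of $j$. The rows of wire $j$ show that $n_1\ge\ell$.

For $h<t$, Lemma 4 gives at least $2mn_h$ unique pairs $(z,o)$ at these gates. The contribution of a used tuple to output $o$ is a nonzero polynomial in $o$ of degree below $m$. Hence at least $mn_h$ unique pairs contribute a nonzero amount. Each must be canceled by a tuple of the next layer. These tuples are distinct, since the output wires in question enter distinct gates. Thus $n_{h+1}\ge mn_h$, so $n_t\ge L$. This contradiction proves (10).

Now let $s$ be a section of cost $K$. Start at $y=0$ and treat the input wires in turn. At wire $j$, choose $\xi>0$ so small that all vectors $s(y+\xi e_{(j,a)})$, $a\in[\ell]$, retain the support of $s(y)$. The vector

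$$\xi^{-1}\sum_{a=1}^\ell\bigl(s(y+\xi e_{(j,a)})-s(y)\bigr)$$

satisfies the hypothesis of (10). Some $a$ therefore adds at least $(L-K)/\ell$ pixels to the support, and we move to $y+\xi e_{(j,a)}$. After $\ell$ steps, $K\ge L-K$.

For the last statement, fix $m$ with $2\log m/\log(6m)>2-\eta$ and round $k$ down to a power of $6m$. ■

### C. Off-Manifold Solutions

The output of [1] only has to lie in an $\ell_\infty$-tube around $\mathcal T$. Say that a rule has *width* $\epsilon$ if its reconstruction is within $\ell_\infty$-distance $\epsilon$ of $\mathcal T$ whenever $\|e\|_0\le k$ and $\|e\|_\infty\le1$. Both LPs of [1] define rules when ties are broken lexicographically, because optimal sets of LPs are Lipschitz in the right-hand side [4].

A tube can hide the small perturbations used above. We therefore use Lebesgue's covering theorem [5]: if no member of a finite open cover of an $\ell$-dimensional cube meets two opposite faces, then some point lies in $\ell+1$ members.

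*Proposition 4:* In each of the following cases there are a subspace and an $\epsilon>0$, independent of the rule, such that every rule of width $\epsilon$ has at least the stated cost.

1. For every $k\ge1$, the cost is at least $\lfloor(k+1)^2/4\rfloor$.
2. For $k=(6m^2)^t$, the cost is at least $m^{3t-1}$, with $N\le k^{4m+1}$. Consequently, for fixed $\eta>0$ and large $k$, cost $k^{3/2-\eta}$ is forced with polynomially many pixels.

*Proof:* Call a pair (gate, $z$) a *cell*. A *flow* $\phi$ assigns real numbers to the cells, subject to conservation on the wires of layers $1,\dots,t-1$. This means that, for each such wire and each value, the sum over the cells writing that value equals the sum over the cells reading it. Number the input wires by $j\in[\ell]$, and let $M_j\phi\in\mathbb R^Q$ list the sums read from wire $j$.

Give every cell $b\ge\ell$ pixels, and assume $k\ge bG$. Call an image *valid* if, for some flows $\phi_1,\dots,\phi_\ell$, the pixels of each cell $\sigma$ have the values

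$$\sum_{j=1}^\ell\phi_j(\sigma)\,i^{j-1},\qquad i\in[b].$$

These values determine the flows. A nonzero cell of a valid image has at least $b-\ell+1$ nonzero pixels. Let $\Phi$ send a valid image to $(M_1\phi_1,\dots,M_\ell\phi_\ell)$, and let $\mathcal T$ consist of the valid images with $\Phi=0$.

For $\tau\in[1,Q]^\ell$, put $y(\tau)_{j,a}=(1-2|\tau_j-a|)_+$. For each $j$ this is nonzero for at most one $a$. The indicator of a computation is a flow, so $y(\tau)$ has a bounded preimage under $\Phi$ with at most $bG$ nonzero pixels. Let $x(\tau)$ be a preimage of $-\kappa y(\tau)$ under a fixed linear right inverse of $\Phi$. For small $\kappa>0$, this is a continuous family in $\mathcal X_k$ with noise amplitude at most one.

The correction $\alpha(x(\tau))$ is within $\epsilon$ of a valid image with $\Phi=\kappa y(\tau)$. There are finitely many possible supports. Hence the correction is within $C\epsilon$ of a valid image supported inside its own support, where $C$ does not depend on the rule. Fix $\epsilon$ so small that $\Phi$ of this second image differs from $\kappa y(\tau)$ by less than $\kappa$ in every coordinate.

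Let $D(\tau)$ be the set of cells with at least $b-\ell+1$ updated pixels, and put

$$W(\tau)=\{(M_1\phi,\dots,M_\ell\phi):\ \phi\text{ is a flow supported on }D(\tau)\}.$$

If $\tau_j=a$ is an integer, then coordinate $(j,a)$ does not vanish identically on $W(\tau)$. By continuity, $W(\tau')\supseteq W(\tau)$ for all $\tau'$ near $\tau$. We show that $|D(\tau)|\ge L$ for some $\tau$. Suppose otherwise.

We first bound $\dim W(\tau)$. For $p\in[r]^{h-1}$, restrict the flows on $D(\tau)$ to the gates $(p,\cdot)$ of layer $h$, and let $d_p$ be the dimension of the resulting space. Repeated use of Lemma 4 orders the cells of $D(\tau)$ at these gates so that each has at least $m$ outputs $o$ on which its value differs from that of all later cells of its gate.

Take a basis of the restricted space with distinct first nonzero cells. Fix $o$, and consider the basis vectors whose first cell has this property at $o$. Their sums on the wires $(p,o,\cdot)$ are triangular, hence independent. Conservation gives $\sum_od_{(p,o)}\ge m\,d_p$ for $h<t$. Summing over the last layer, we obtain

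$$|D(\tau)|\ge m^{t-1}\dim W(\tau).$$

Thus $\dim W(\tau)<\ell$ for all $\tau$.

For each of the finitely many values $W$, let $S_W=\{\tau:W(\tau)=W\}$. Since $|D(\tau)|<Q$, for each $j$ some coordinate $(j,a_j)$ vanishes on $W$. So $S_W$ avoids the hyperplanes $\tau_j=a_j$. It also avoids the closure of $S_{W'}$ for every other $W'$ of the same dimension.

Let $U_W$ consist of the points strictly closer to $S_W$ than to all these hyperplanes and sets. The $U_W$ form an open cover of the cube, and those with equal $\dim W$ are disjoint. So each point lies in at most $\ell$ of them. Split each $U_W$ along its $\ell$ hyperplanes. No piece meets two opposite faces, which contradicts Lebesgue's theorem.

The cost is therefore at least $(b-\ell+1)L$. For part 1, take $t=1$, $m=\lceil k/2\rceil$ and $b=k$, so that $G=1$. For part 2, take $b=2\ell$. The last statement follows by fixing a large $m$ and rounding $k$ down. ■

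### D. Block Noise

Knowing that the occlusion is connected and has a short boundary does not remove these losses.

*Proposition 5:* Suppose that, for $\mathcal T\subseteq\mathbb R^N$ and $k$ corrupted pixels, every exact rule has cost at least $K$. For every $b\ge1$ there is a subspace of $(b+1)\times Nb$ images for which every exact rule has cost at least $b^2K$. This holds even for rules defined only on connected occlusions of area at most $kb^2+Nb$ and perimeter at most $4kb+2Nb+2$. The same statement holds with "exact" replaced throughout by "of width $\epsilon$."

*Proof:* Replace each pixel by a constant $b\times b$ patch, place the patches side by side, and add one row on top. Admissible images are the enlarged elements of $\mathcal T$ with a zero top row.

Given $x\in\mathcal X_k$, enlarge it and set the top row to one. The occlusion consists of that row and at most $k$ patches, so it has the stated properties. Apply the rule for the large images. Let $\alpha_n(x)$ be the point closest to zero in the interval spanned by the corrections on patch $n$.

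This defines a rule for $\mathcal T$ that inherits exactness or width. Moreover, $\alpha_n(x)\ne0$ only if all $b^2$ pixels of patch $n$ were updated. ■

For $b\gg N$, the ratio of the cost bound to the area bound approaches $K/k$, while the perimeter bound becomes negligible compared with the area bound.

## V. RELATION TO SPARSE APPROXIMATION

Finding the sparsest correction is the problem of minimizing the number of violated linear equations. Arora et al. [6] showed that this problem is hard to approximate within $2^{\log^{1-\delta}N}$ unless NP has quasi-polynomial algorithms. Foster, Karloff and Thaler [7] proved a similar conditional result for sparse regression with a residual error. Those bounds concern running time. Ours allow unlimited computation and preprocessing but require continuity. Unconditional lower bounds are known for particular classes of convex programs, such as the sample complexity bound for the preconditioned Lasso [8].

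Continuous nonlinear approximation was studied by DeVore, Howard and Micchelli [9]. Closest to our question, Kainen, Kůrková and Vogt [10] showed that, in $L_p$ with $1<p<\infty$, a nontrivial finite union of finite-dimensional subspaces admits no continuous approximation within a fixed additive error of the best. See [11] for a survey. That result forbids a continuous choice with the same number of terms. Propositions 1 and 2 determine how many terms make exact continuous representation possible in every finite dictionary.

Several of our tools are borrowed. The penalty in Lemma 1 is an atomic gauge [12], and the reduction of optimal convex regularizers to such gauges appears in [13]. The accumulation steps in Propositions 2 and 3 follow the pattern of adversary arguments for online covering [14], with continuity taking the place of irrevocable decisions. Lemma 4 and its use are unique-neighbor arguments of the kind familiar from expander codes [15].

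## VI. CONCLUDING REMARKS

For exact reconstruction by a program (2) with unique solutions, the worst-case price of convexity is $(k^2+3k-2)/2$ updates for $k$ corrupted pixels. With a sufficiently narrow tube, the worst case is still of order $k^2$. Thus no continuous variant of the programs in [1] can guarantee, for all subspaces and tolerances, an updated fraction $\nu$ within a constant factor of the noise fraction.

Our subspaces are constructed, and we make no claim about PCA bases of natural images. Ambiguity is essential to them: if $\mathcal T$ has no nonzero vector with at most $2k$ nonzero entries, the unique $k$-sparse correction is already continuous. We have not determined the sharp constant for rules of positive width, or whether order $k^2$ can be forced with polynomially many pixels.
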